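# Distributed Mean Dimension Reduction with Many Responses: Minimax Rates and Exact Efficiency for Normal Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a univariate response, Zhu, Xu and Zhu estimate the central mean subspace at the pooled rate by passing a few gradient-sized messages among $m$ machines, each holding $n$ of the $N=nm$ observations. They leave high dimensional responses open. We consider $q$ responses, an unknown smooth link, and $p$ standard normal covariates, with $n\gtrsim p+\log N$. We determine the minimax risk, up to constants, over all interactive algorithms in which each machine sends $b\gtrsim p\log N$ bits and receives $b'$ bits. When $p=o(N)$, the oracle rate is attainable if and only if $q\lesssim N$ and $q\lesssim n+b/p+\min\{b',(Nb)^{1/2}\}$. For normal single-index models whose link is known up to a nearly isometric embedding, with $p$ fixed and $n\lesssim q=o(N)$, we also find the exact local minimax constant under explicit budget conditions. The lost Fisher information equals a Gaussian distortion–rate function. Finally, we give an example in which the central subspace cannot be estimated consistently once $q\ge 2n+b+2\log_2m+5$, although pooling attains the root-$N$ rate for $N\gtrsim q$.

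*Key words and phrases:* central mean subspace, distributed estimation, minimax lower bound, multivariate response, rate–distortion theory.

## 1. Introduction

Many large studies record thousands of outcomes on each subject, at sites that cannot pool their records. Mean dimension reduction (Cook and Li, 2002) describes such data through a few linear combinations of the covariates. It assumes that $y\in\mathbb R^q$ and $x\in\mathbb R^p$ satisfy
$$E(y\mid x)=g(\beta^{\mathrm T}x),\tag{1.1}$$
for a $p\times d$ matrix $\beta$ and an unknown link $g$. The target is the column space of $\beta$, which has $(p-d)d$ parameters however large $q$ is. One might therefore hope that the communication needed to estimate it does not depend on $q$.

For pooled data, Ma and Zhu (2014) developed efficient semiparametric estimates, and Zhu and Zhong (2015) allowed several responses. In the Gaussian matrix model that corresponds to a linear link, Cai and Zhang (2018) showed that the squared error has order $\min\{1,p(N+q)/N^2\}$. Pooling thus preserves the oracle rate $p/N$ until $q$ reaches order $N$.

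For distributed data, Chen et al. (2022) studied reduced rank regression. Zhu, Xu and Zhu, hereafter ZXZ, adapted the semiparametric approach for $q=1$. Each of their iterations sends $O(p)$ numbers in each direction, and they obtain the oracle rate and semiparametric efficiency after finitely many iterations. They close by asking for extensions to central subspaces and to multivariate or high dimensional responses.

Existing lower bounds do not settle this question. Those of Braverman et al. (2016), Barnes et al. (2020), Barnes and Özgür (2021), and Acharya et al. (2023) charge only for what machines send. Applied with a known link, they give no more than the oracle rate once $b\gtrsim p$. Hadar et al. (2019) and Rahmani et al. (2025) study correlations between variables held by different parties. Szabó et al. (2023) treat one-round testing of a normal mean.

We give three results. Theorem 1 determines the minimax risk for standard normal covariates, without logarithmic gaps, as a function of separate upward and downward budgets, provided that $n\gtrsim p+\log N$ and $b\gtrsim p\log N$. Theorem 2 gives the exact local efficiency in normal single-index models with a link of known shape. Theorem 3 shows by example that the central subspace can be much harder to estimate. All three lower bounds allow any number of rounds.

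The obstruction in the first two theorems is that the score is an inner product of the local noise with the derivative of $g$, and both have $q$ coordinates. Either the derivative must travel to the machine, or the noise must travel to the center. Lemma 1 quantifies this. Its unweighted first order form is, for two-party protocols, a consequence of an inequality of Hadar et al. (2019), who build on Liu et al. (2017). We need its weighted nonlinear form for the exact constant.

Section 2 defines the communication constraints. Sections 3 to 5 state the results, and Section 6 discusses their scope. The proofs follow as Supplementary Material.

## 2. The distributed setting

### 2.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. Mutual information $I(\cdot\,;\cdot)$ and differential entropy $\mathrm{Ent}(\cdot)$ are in nats. The positive constants $c,C$ may change from line to line.

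Let $r=p-d\ge1$ and $x=(u^{\mathrm T},v^{\mathrm T})^{\mathrm T}$, with $u\in\mathbb R^d$. Following ZXZ, we identify the subspace by taking $\beta=(I_d,\theta^{\mathrm T})^{\mathrm T}$, with $\theta\in\mathbb R^{r\times d}$. The loss is $|\widehat\theta-\theta|^2$.

### 2.2 Algorithms with upward and downward budgets

Machine $j$ holds a sample $\mathcal D_j$ of size $n$, and all $N$ observations are independent and identically distributed. Machine 1 is the center and has a link to every other machine. All machines share a random seed at no cost.

Bits cross the links one at a time, and the center chooses the order in which links are served. The seed and the history of a link determine who sends its next bit, or that the link is closed. A bit from machine $j\ge2$ may depend on $\mathcal D_j$, the seed, and the history of its own link. A bit from the center may depend on everything the center has seen. When all links are closed, the center outputs $\widehat\theta$.

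We call this a *$(b,b')$-algorithm* if every link carries at most $b$ bits upward and $b'$ bits downward. The case $b'=0$ gives one-shot methods. The case $b'=\infty$, meaning any finite number, includes blackboard protocols. With numbers rounded to $O(\log N)$ bits, $t$ iterations of the ZXZ type use $b,b'=O(tp\log N)$.

## 3. The minimax rate for the central mean subspace

### 3.1 Three distributed estimates

Let $H_\kappa$ run over the orthonormal Hermite polynomials on $\mathbb R^d$ of degree at most $k_0=\lceil4dL^3\rceil$, where $L$ is the constant in (A2) below. Let $Z$ be the $p\times Q$ matrix with blocks
$$\{xH_\kappa(u)-\nabla_xH_\kappa(u)\}\,y^{\mathrm T},$$
so that $Q\asymp q$. Such uses of Stein's identity are familiar in dimension reduction (Li, 1992; Tian, 2026). Lemma 2 shows that $EZ=\beta M$, where $MM^{\mathrm T}\ge\lambda_0I_d$ and $\lambda_0=2^{-k_0}/(2L)$.

For a $p\times d$ matrix $T$, let $T_1$ be its upper $d$ rows and $T_2$ the remaining rows. If the smallest singular value of $T_1$ is at least $\lambda_0/2$, let $\mathrm{ratio}(T;\theta')$ be the projection of $T_2T_1^{-1}$ onto $\{\|\theta\|\le1\}$. Otherwise, let it equal $\theta'$.

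Each machine splits its sample into four parts of size $\lfloor n/4\rfloor$. Let $Z_j^{(i)}$ be the average of $Z$ over part $i$, and let $M_j^{(i)}$ be its upper $d$ rows. The seed provides a $Q\times k$ matrix $\Omega$, equal to $(Q/k)^{1/2}$ times a uniformly distributed matrix with orthonormal columns. Shared projections of this kind appear in Szabó et al. (2023).

1. *Local products.* Machine $j$ sends $Z_j^{(1)}M_j^{(2)\mathrm T}$. With $T$ the average of these matrices, set $\widehat\theta_1=\mathrm{ratio}(T;0)$.

2. *Upward sketches.* Machine $j$ also sends quantized versions of $Z_j^{(3)}\Omega$ and $M_j^{(4)}\Omega$. With $\widehat Z$ and $\widehat M$ their averages, set $\widehat\theta_2=\mathrm{ratio}(\widehat Z\widehat M^{\mathrm T};\widehat\theta_1)$.

3. *Downward sketches.* Divide the $k$ columns into $J$ blocks of size $k_1$, and form $J$ groups of $\lfloor m/J\rfloor$ machines. Each machine in group $i$ sends block $i$ of $M_j^{(4)}\Omega$, quantized. The center averages within groups, joins the blocks, quantizes the result, and broadcasts it as $\widehat M$. Every machine returns $Z_j^{(3)}\Omega\widehat M^{\mathrm T}$. With $T$ the average of these matrices, set $\widehat\theta_3=\mathrm{ratio}(T;\widehat\theta_1)$.

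Section S3 specifies the quantizer, the sizes, and the choice among the three estimates.

### 3.2 Theoretical properties and the matching lower bound

Fix $d$ and $L\ge2$. We use the following conditions.

(A1) *(The Covariates)* $x\sim N(0,I_p)$ and $\|\theta\|\le1$.

(A2) *(The Link)* The Jacobian $Dg$ satisfies $\|Dg(z)\|\le L$, $\|Dg(z)-Dg(z')\|\le L|z-z'|$, and $E\{Dg(\beta^{\mathrm T}x)^{\mathrm T}Dg(\beta^{\mathrm T}x)\}\ge L^{-1}I_d$. In addition, $|g(0)|\le L$.

(A3) *(The Errors)* Model (1.1) holds and $\mathrm{cov}(y\mid x)\le I_q$.

(A4) *(The Sizes)* $q\ge d$ and $n\ge\max(4,p,\log N)$.

Let $\mathcal R$ be the infimum, over $(b,b')$-algorithms, of the largest risk $E|\widehat\theta-\theta|^2$ under (A1)–(A3). Define
$$\varphi=\frac1m+\frac{b}{p(N+q)}+\min\Big(\frac{b'}{N+q},\frac bq\Big),\qquad \psi=\frac pN+\frac{pq}{N^2}\Big(1+\frac1\varphi\Big).$$

**Theorem 1.** *Assume (A4). There are constants $c,C,C_0$, depending only on $d$ and $L$, such that $\mathcal R\ge c\min(1,\psi)$ for all $b$ and $b'$. If $b\ge C_0p\log N$, then also $\mathcal R\le C\min(1,\psi)$, and two upward rounds suffice.*

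Suppose that $b\ge C_0p\log N$ and $p=o(N)$. Solving $\psi=O(p/N)$ shows that the oracle rate is attainable if and only if
$$q=O(N)\quad\text{and}\quad q=O\big[n+b/p+\min\{b',(Nb)^{1/2}\}\big].\tag{3.1}$$

Thus gradient-sized messages suffice when $q=O(n)$. If $q/n\to\infty$, any scheme with such messages needs at least of order $q/(p\log N)$ iterations to reach the oracle rate. For example, fix $p$ and take $n=N^{1/2}$ and $q=N^{3/4}$. The pooled risk has order $N^{-1}$, whereas the best risk after a bounded number of such iterations has order $N^{-3/4}$.

For $n\ll q\lesssim N$, condition (3.1) leaves exactly two remedies. Each machine can send of order $pq$ bits. Alternatively, it can receive of order $q$ bits and send of order $p\log N+q^2/N$ bits.

Sparsity does not remove the obstruction. If $\theta$ is supported on $s\le n-d$ known rows, the other covariates are independent noise, and the lower bound holds with $s+d$ in place of $p$.

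## 4. The exact efficiency bound

### 4.1 A distributed one-step algorithm

Let $d=1$, and fix $p$ and a known function $f:\mathbb R\to\mathbb R^K$. Consider
$$y=A^{\mathrm T}f(\beta^{\mathrm T}x)+\varepsilon,\qquad \|AA^{\mathrm T}-I_K\|\le q^{-1/4},\tag{4.1}$$
where $x\sim N(0,I_p)$ and $\varepsilon\sim N(0,I_q)$ are independent, and $A\in\mathbb R^{K\times q}$ is unknown. The shape of the regression curve is then known, but its orientation in the response space is not.

At $\theta=0$, the standardized score of machine $j$ for $\theta_l$ is asymptotically $\sum_{k=1}^K\langle\xi_{jlk},\alpha_k\rangle$. Here the $\xi_{jlk}\sim N(0,I_q)$ can be computed locally, and the $\alpha_k$ are fixed combinations of the rows of $A$. The algorithm has three steps, which are detailed in Section S5.

First, a vanishing fraction of the machines gives the center pilot estimates $\widetilde\alpha_k$. Second, the center describes these to every remaining machine by the binning method of Wyner and Ziv (1976). The machine combines the message with its own data to obtain $\widehat\alpha_{jk}$. Third, the machine sends codewords $\widehat\xi_{jlk}$ approximating $\xi_{jlk}$, together with the first sum in
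$$T_{jl}=\sum_k\langle\xi_{jlk}-\widehat\xi_{jlk},\widehat\alpha_{jk}\rangle+\sum_k\langle\widehat\xi_{jlk},\widetilde\alpha_k\rangle.\tag{4.2}$$
The center computes the second sum, averages over $j$, and rescales.

### 4.2 Theoretical properties and the matching lower bound

Write $\Gamma_0=E\{f(u)f(u)^{\mathrm T}\}$ and $\Gamma_1=E\{f'(u)f'(u)^{\mathrm T}\}$. Limits are taken as $N\to\infty$.

(B1) *(The Link)* $f'$ is bounded and Lipschitz, and $\Gamma_0$ and $\Gamma_1$ are positive definite.

(B2) *(The Sizes)* $q/n\to\gamma\in(0,\infty]$, $q=o(N)$, and $\log N=o(n)$.

(B3) *(The Budgets)* $b/(rq)\to R<\infty$, $b'/q\to R'<\infty$, and $b/\log N\to\infty$. If $R'>0$, then $q^2=o(Nb)$.

Let $\Lambda=(I_K+\Gamma_0/\gamma)^{-1}$, and let $\sigma_1,\dots,\sigma_K$ be the eigenvalues of $\Gamma_1^{1/2}\Lambda\Gamma_1^{1/2}$. Define
$$D(t)=\min\Big\{\sum_k\sigma_k4^{-t_k}:t_k\ge0,\ \sum_kt_k\le t\Big\},\qquad \mathcal I=\mathrm{tr}\,\Gamma_1-D(R+R').$$
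The function $D$ is the distortion–rate function of a normal vector with variances $\sigma_k$. Let $\mathcal R_N(h)$ be the minimax risk of $(b,b')$-algorithms in model (4.1), over all admissible $A$ and $|\theta|\le hN^{-1/2}$.

**Theorem 2.** *Under (B1)–(B3), with the convention $r/0=\infty$,*
$$\lim_{h\to\infty}\liminf_{N\to\infty}N\mathcal R_N(h)=\lim_{h\to\infty}\limsup_{N\to\infty}N\mathcal R_N(h)=r/\mathcal I.$$

The pooled constant is $r/\mathrm{tr}\,\Gamma_1$. Indeed, this is the information bound for known $A$, and the theorem approaches it as $R\to\infty$. Distribution therefore loses exactly $D(R+R')$ units of Fisher information per observation and coordinate. Within (B3), one downward bit is worth $p-1$ upward bits, and no finite number of bits per response restores full efficiency.

For the linear link $f(z)=z$, the optimal relative efficiency is
$$1-\frac{\gamma}{1+\gamma}\,4^{-(R+R')}.$$
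When $q=n$, it equals $1/2$ for $R=R'=0$, and $7/8$ for $R=0$ and $R'=1$. At zero rates, the variance factor $1+\gamma$ is the one known from single-sample estimation with many instruments (Bekker, 1994). Theorem 2 shows that no interaction using $o(q)$ bits per link reduces this factor, however many machines take part.

## 5. An obstruction for the central subspace

By Theorem 1, gradient-sized messages estimate the central mean subspace consistently whenever $p=o(N)$ and $pq=o(Nn)$. The central subspace, which describes the whole law of $y$ given $x$, admits no such guarantee.

Let $x=(u,v)^{\mathrm T}\sim N(0,I_2)$ and $|\theta|\le1$. Fix a smooth, odd, nondecreasing function $g_0$ that equals one on $[1,\infty)$. For an unknown nonempty set $S\subseteq\{1,\dots,q\}$, write $\chi_S(y)=\prod_{i\in S}y_i$, and let
$$\mathrm{pr}(y\mid x)=2^{-q}\{1+g_0(u+\theta v)\chi_S(y)\},\qquad y\in\{-1,1\}^q.\tag{5.1}$$
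The central subspace is spanned by $(1,\theta)^{\mathrm T}$.

**Theorem 3.** *In model (5.1), there is a constant $C$ such that, for $N\ge Cq$, a polynomial-time pooled estimate has risk at most $C/N$. If $q\ge2n+b+2\log_2m+5$, then every $(b,\infty)$-algorithm has maximum risk at least $1/4$.*

This example adapts the parity construction of Steinhardt et al. (2016). The orthogonality argument in its proof is related to that of Dagan and Shamir (2018).

## 6. Conclusion

For normal covariates, the oracle rate with gradient-sized messages extends to $q=O(n)$ responses. Going further requires the budgets in (3.1). In model (4.1), full efficiency is already lost when $q$ is a positive fraction of $n$.

The lower bounds hold in every larger model, including models with an unknown covariate distribution. The upper bounds use normality, and we do not claim that they extend to general covariates. The algorithm of Section 4 is local, uses $f$, and has exponentially large codebooks, so its role is to show that the constant is sharp. A practical and adaptive version remains to be found.

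## Supplementary Material

### S1. Tools

We use the following standard facts.

(F1) *Van Trees inequality* (Gill and Levit, 1995). In a smooth model with Fisher information $\mathbf I(\theta)$, give $\theta$ the prior $\prod_lt^{-1}\cos^2\{\pi\theta_l/(2t)\}$ on $[-t,t]^r$. The Bayes risk is at least $r^2/\{E\,\mathrm{tr}\,\mathbf I(\theta)+\pi^2r/t^2\}$.

(F2) *Logarithmic Sobolev inequality* (Gross, 1975), applied to posterior laws. If $a\sim N(0,I_q/q)$ and $\mathcal U$ has a smooth likelihood $\ell(a)$, then $I(a;\mathcal U)\le(2q)^{-1}E|\nabla\log\ell(a)|^2$.

(F3) *Maximum entropy.* For a standard normal vector $\xi$ and any $\mathcal V$,
$$E|E(\xi\mid\mathcal V)|^2\le-E\log\det\mathrm{cov}(\xi\mid\mathcal V)\le2I(\xi;\mathcal V).$$

(F4) *Entropy power inequality* (Dembo et al., 1991). For independent vectors $\xi_k$ with finite entropies and second moments, and weights $w_k\ge0$ summing to one, $\mathrm{Ent}(\sum_kw_k^{1/2}\xi_k)\ge\sum_kw_k\mathrm{Ent}(\xi_k)$.

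(F5) *Spherical caps* (Shannon, 1959). If $w$ is uniform on the unit sphere of $\mathbb R^q$, then $\mathrm{pr}(w_1\ge t)=(1-t^2)^{q/2+o(q)}$ for fixed $t\in(0,1)$. Hence, for $s\in(0,1)$, the largest first coordinate among $(1-s)^{-q/2+o(q)}$ independent copies tends to $s^{1/2}$ in probability.

In the lower bounds we condition on the seed. Let $\Pi_j$ be the complete history of link $j$, and let $\Pi=(\Pi_2,\dots,\Pi_m)$. Checking each bit against the rule of its sender gives sets $\mathcal C_\pi$ and $\mathcal C_{j,\pi_j}$ such that
$$\{\Pi=\pi\}=\{\mathcal D_1\in\mathcal C_\pi\}\cap\bigcap_{j\ge2}\{\mathcal D_j\in\mathcal C_{j,\pi_j}\}.\tag{S1}$$
If all samples except $\mathcal D_j$ are fixed, where $j\ge2$, then $\Pi$ takes at most $2^b$ values. If $\mathcal D_j$ is fixed, then $\Pi_j$ takes at most $2^{b'}$ values.

We also use two elementary observations. The score of a statistic is the conditional expectation of the full score. If orthogonal random vectors are conditionally independent given $\mathcal F$, then their conditional expectations given $\mathcal F$ are orthogonal.

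**Lemma 1.** *Let $\xi$ and $\zeta$ be independent standard normal vectors of equal dimension that are also conditionally independent given $\mathcal V$. Suppose that $\iota=I(\xi;\mathcal V)+I(\zeta;\mathcal V)<\infty$. Let $w$ be a function of $\mathcal V$, and let the square matrix $B$ have squared singular values $s_i$. There are $\rho_i\ge0$ with $\sum_i\rho_i\le\iota$ and*
$$E\,\mathrm{var}\{\langle\xi,w+B\zeta\rangle\mid\mathcal V,\zeta\}\ge\sum_is_ie^{-2\rho_i}.$$
*In particular, $E[\{E(\langle\xi,\zeta\rangle\mid\mathcal V,\zeta)\}^2]\le2\iota$.*

*Proof.* After rotating $\xi$ and $\zeta$, we may take $B=\mathrm{diag}(s_i^{1/2})$. Let $\Sigma_\xi$ and $\Sigma_\zeta$ be the conditional covariance matrices given $\mathcal V$. They are positive definite almost surely, by (F3). Write $\Sigma_\xi=FF^{\mathrm T}$ with $F$ lower triangular, and $\Sigma_\zeta=GG^{\mathrm T}$ with $G$ upper triangular, both with positive diagonals.

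The conditional variance equals $(w+B\zeta)^{\mathrm T}\Sigma_\xi(w+B\zeta)$. Its expectation given $\mathcal V$ is at least
$$\mathrm{tr}(\Sigma_\xi B\Sigma_\zeta B)=|F^{\mathrm T}BG|^2\ge\sum_is_iF_{ii}^2G_{ii}^2,$$
because $F^{\mathrm T}$, $B$, and $G$ are all upper triangular.

Set $\rho_i=-E\log(F_{ii}G_{ii})$. We have $EF_{ii}^2\le E(\Sigma_\xi)_{ii}\le1$, and likewise $EG_{ii}^2\le1$, so $\rho_i\ge0$. Fact (F3) gives $\sum_i\rho_i\le\iota$, and Jensen's inequality gives $E(F_{ii}^2G_{ii}^2)\ge e^{-2\rho_i}$. For the last claim, take $B=I$ and $w=0$, and use $1-e^{-2\rho_i}\le2\rho_i$. ∎

### S2. The lower bound in Theorem 1

**Step 1: the submodel.** Take $g(z)=(z_1a^{\mathrm T},z_2,\dots,z_d)^{\mathrm T}$ and standard normal errors, and let only the first column of $\theta$ be nonzero. Condition (A2) holds if $1/2\le|a|^2\le2$. The last $d-1$ responses and $u_2,\dots,u_d$ have a known law and are independent of the remaining data, so we absorb them into the seed.

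Write $\theta\in\mathbb R^r$ for the first column, and write $q$ for the dimension $q-d+1$ of $a$. This changes $\psi$ by at most a constant factor. Give $a$ the prior $N(0,I_q/q)$.

Fix $|\theta|\le1$. We reveal all covariates to the center at the end, and condition on them until Step 4. The $n\times q$ response matrix of machine $j$ is $Y_j=z_ja^{\mathrm T}+E_j$, where $z_j$ is the vector of its $n$ index values. Its score for $\theta$, given $a$, is $V_j^{\mathrm T}E_ja$, where $V_j$ is the $n\times r$ matrix of its covariates $v$. Let $\mathbf I(\theta)$ be the Fisher information of $(Y_1,\Pi)$, with $a$ integrated out.

**Step 2: separating the machines.** Write $E_j=(E_j'+G_j)/\sqrt2$, with $E_j'$ and $G_j$ independent standard normal matrices. Set $W_j=z_ja^{\mathrm T}+E_j'/\sqrt2$, so that $Y_j=W_j+G_j/\sqrt2$. With $\nu_j=2|z_j|^2$,
$$U_j:=2W_j^{\mathrm T}z_j=\nu_ja+\nu_j^{1/2}\xi_j,\qquad \xi_j\sim N(0,I_q).$$
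Let $\nu=\sum_{j\ge1}\nu_j$. Introduce an auxiliary observation $U_0$ of the same form, with $\nu_0=\nu$ and fresh noise $\xi_0$. Put $U=\sum_{j\ge0}U_j$ and $\mathcal W=(U_0,W_1,\dots,W_m)$. Then
$$\widehat a:=E(a\mid\mathcal W)=\frac{U}{q+2\nu}\sim N(0,\tau I_q),\qquad\tau=\frac{2\nu}{q(q+2\nu)}.$$

We have $E(\sqrt2G_j\mid a,Y_1,\dots,Y_m)=E_j$. Moreover, $(Y_1,\Pi)$ is a function of $\mathcal W$ and the $G_j$, and the $G_j$ are independent of $(a,\mathcal W)$. The score of $(Y_1,\Pi)$ therefore equals $\sqrt2E(\sum_jV_j^{\mathrm T}G_j\widehat a\mid Y_1,\Pi)$.

The summands are orthogonal. By (S1), they are independent given $\mathcal F=(\mathcal W,G_1,\Pi)$. Jensen's inequality yields
$$\mathrm{tr}\,\mathbf I(\theta)\le2\sum_jF_j,\qquad F_j:=E|E(V_j^{\mathrm T}G_j\widehat a\mid\mathcal F)|^2\le q\tau|V_j|^2.\tag{S2}$$

Let $j\ge2$ and $\mathcal V_j=(W_j,\Pi_j)$. By (S1), the law of $G_j$ given $\mathcal W$, $\Pi$, and the other $G_k$ depends only on $\mathcal V_j$. Choose an orthonormal basis $e_1,\dots,e_r$ of the column space of $V_j$. The vectors $\eta_l=G_j^{\mathrm T}e_l$ are independent and standard normal, so
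$$\sum_lI(\eta_l;\mathcal V_j)\le I(G_j;\mathcal V_j)\le I\{G_j;\Pi\mid\mathcal W,(G_k)_{k\ne j}\}\le b.$$
Applying Lemma 1 to each pair $(\eta_l,\tau^{-1/2}\widehat a)$ gives
$$F_j\le2\tau\|V_j\|^2\{b+rI(U;\mathcal V_j)\}.\tag{S3}$$

**Step 3: what one machine can learn.** We claim that
$$I(U;\mathcal V_j)\le\tfrac12(\nu_1+\nu_j)(1+q/\nu)+\min\{b',\,b(1+\nu/q)\}.\tag{S4}$$

Let $\mathcal U=(W_1,W_j,\Pi)$. Given $(a,\mathcal U)$, the vectors $\xi_1$ and $\xi_j$ are known, and the other $\xi_k$ are independent by (S1). For $k\notin\{0,1,j\}$, conditioning on all $(W_l,G_l)$ with $l\ne k$ shows that $I(\xi_k;\mathcal U\mid a)\le b$. For $k=0$, this information is zero.

The score of $\mathcal U$ for $a$ is $\sum_{k\ge1}\nu_k^{1/2}E(\xi_k\mid a,\mathcal U)$, and its terms are orthogonal. By (F2) and (F3),
$$I(a;\mathcal U)\le(\nu_1+\nu_j)/2+b\nu/q.$$

Next, put $\nu'=2\nu-\nu_1-\nu_j\ge\nu$. Applying (F4) conditionally, with weights $\nu_k/\nu'$ for $k\notin\{1,j\}$, gives $\mathrm{Ent}(U\mid a,\mathcal U)\ge(q/2)\log(2\pi e\nu')-b$. Since $U$ given $a$ is normal with covariance $2\nu I_q$,
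$$I(U;\mathcal U\mid a)\le\frac q2\log\frac{2\nu}{\nu'}+b\le\frac{q(\nu_1+\nu_j)}{2\nu}+b.$$

The sum of the last two bounds dominates $I(U;\mathcal V_j)$. This proves (S4) with the second entry of the minimum. The same calculation with an empty transcript bounds $I(U;W_j)$ by the first term of (S4). The other entry then follows from
$$I(U;\mathcal V_j)\le I(U;W_j,G_j,\Pi_j)\le I(U;W_j)+b'.$$

**Step 4: averaging.** We have
$$\tau\le\min(1/q,\,2\nu/q^2),\qquad\tau(1+q/\nu)\le2/q,\qquad\tau(1+\nu/q)\le2\nu/q^2.$$
Since $p\le n$, we also have $E\|V_j\|^4\le Cn^2$, $E\nu_j^2\le Cn^2$, and $E\nu^2\le CN^2$. By the Cauchy–Schwarz inequality, (S3) and (S4) give $EF_j\le CnpN\varphi/q$ for $j\ge2$.

For every $j$, (S2) gives $EF_j\le CnpN/(N+q)$. In particular, $EF_1\le CpN^2\varphi/q$, because $\varphi\ge1/m$. Hence
$$E\,\mathrm{tr}\,\mathbf I(\theta)\le CpN^2\min\{\varphi/q,\,1/(N+q)\}\le Cp^2/\psi.$$

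Apply (F1) with $rt^2=\psi_1:=\min(1,\psi)$. As $p\le(d+1)r$, the Bayes risk is at least $c_0\psi_1$ for some $c_0>0$. Projecting the estimate onto the cube can only reduce the loss, and makes it at most $4\psi_1$. By Chebyshev's inequality, $|a|^2\notin[1/2,2]$ has probability at most $8/q$. Therefore $\mathcal R\ge(c_0-32/q)\psi_1$, which suffices when $q\ge64/c_0$.

For smaller $q$, we have $\psi\le Cp/N$. Fix a unit vector $a$ instead. The full data then have information trace $Nr$, and (F1) gives the result. ∎

### S3. The upper bound in Theorem 1

Say that a random array has *noise level* $s$ if its vectorization has covariance at most $sI$.

**Lemma 2.** *Under (A1)–(A3), $EZ=\beta M$ with $\lambda_0I_d\le MM^{\mathrm T}\le L^2I_d$, and $Z$ has noise level $C$.*

*Proof.* Gaussian integration by parts gives $EZ=\beta M$, where $M$ has blocks $E\{H_\kappa(u)Dg(\beta^{\mathrm T}x)^{\mathrm T}\}$. Fix a unit vector $w\in\mathbb R^d$, and let $F=Dg(\beta^{\mathrm T}x)w$. Then $|M^{\mathrm T}w|^2$ is the squared $L^2$ norm of the projection of $F$ onto polynomials in $u$ of degree at most $k_0$. It is thus at most $L^2$.

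Rotate $\mathbb R^d$ so that $\theta^{\mathrm T}\theta$ is diagonal, and standardize $\beta^{\mathrm T}x$ to obtain $z\sim N(0,I_d)$. The pairs $(u_i,z_i)$ are independent, with correlations $\varrho_i\ge2^{-1/2}$. Expand $F=\sum_\kappa F_\kappa H_\kappa(z)$ over all degrees.

Since $F$ is $\sqrt2L$-Lipschitz in $z$, we have $\sum_\kappa\deg(\kappa)|F_\kappa|^2\le2dL^2$. Also, $\sum_\kappa|F_\kappa|^2\ge1/L$. Degrees up to $k_0$ therefore contribute at least $1/(2L)$ to the latter sum. Finally, $E\{H_\kappa(u)F\}=F_\kappa\prod_i\varrho_i^{\kappa_i}$, which gives $|M^{\mathrm T}w|^2\ge\lambda_0$.

For the noise level, write $s_\kappa=xH_\kappa(u)-\nabla_xH_\kappa(u)$. For any $p\times q$ matrix $B$,
$$E(s_\kappa^{\mathrm T}By)^2\le E\{|B^{\mathrm T}s_\kappa|^2(1+|g|^2)\}\le C|B|^2,$$
because $E|g|^4\le C$ and $E(w^{\mathrm T}s_\kappa)^4\le C|w|^4$ for all $w\in\mathbb R^p$. The number of blocks is bounded, so the claim follows. ∎

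**Quantization.** If $\psi>1$, output zero. Otherwise $q\le N^2$. We use the stochastic rounding of Alistarh et al. (2017). For $w\in\mathbb R^k$, let $\Delta$ be the smallest number $2^i/N$, $i\ge0$, that is at least $|w|k^{-1/2}$. Round the coordinates independently and without bias to adjacent multiples of $\Delta$.

Given $w$, the result has noise level $|w|^2/k+N^{-2}$. Its integer coordinates have absolute sum at most $2k$, so unary coding takes at most $4k$ bits, in addition to $i$. The $p\times d$ product messages are instead rounded to multiples of $1/N$, which adds $O(p/N^2)$ to the squared errors below.

All arrays involved have second moments bounded by a fixed power of $N$. We abort and output zero if any has norm above $N^C$. For a large $C$, this has probability at most $1/N$ and adds $O(1/N)$ to the risk. We may therefore analyze the algorithm without aborts, charging $O(\log N)$ bits for each $i$ and $O(p\log N)$ bits for each product message.

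**Two inequalities.** Let $\widehat Z$ and $\widehat M$ be independent, of sizes $p\times k$ and $d\times k$. Suppose that they have means $\beta\widetilde M$ and $\widetilde M$, and noise levels $s$ and $s'$. Then $\widehat Z\widehat M^{\mathrm T}=\beta G+\mathcal E$, where $G=\widetilde M\widehat M^{\mathrm T}$, $E\mathcal E=0$, and
$$E|G-\widetilde M\widetilde M^{\mathrm T}|^2\le ds'|\widetilde M|^2,\qquad E|\mathcal E|^2\le ps(|\widetilde M|^2+dks').\tag{S5}$$

Next, suppose that $T=\beta G+\mathcal E$, with $E|G-MM^{\mathrm T}|^2\le\delta$ and $E|\mathcal E|^2\le\epsilon$. Whenever $T_1$ is invertible, $T_2T_1^{-1}-\theta=(\mathcal E_2-\theta\mathcal E_1)T_1^{-1}$. By Markov's inequality, the default value is used with probability at most $C(\delta+\epsilon)$. Thus, for $\theta'$ independent of $T$,
$$E|\mathrm{ratio}(T;\theta')-\theta|^2\le C\epsilon+C(\delta+\epsilon)E|\theta'-\theta|^2.\tag{S6}$$

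**The first estimate.** Apply (S5) on each machine, with $k=Q$ and $s=s'=C/n$, and average. Then (S6) gives
$$E|\widehat\theta_1-\theta|^2\le C\min\{1,\,(p/N)(1+q/n)\}.\tag{S7}$$
This is $O(\psi)$ if $q\le n$ or $\varphi\le C_1/m$, where $C_1$ is a large constant. Assume from now on that neither holds. We use $\widehat\theta_2$ if the second term of $\varphi$ is at least the third, and $\widehat\theta_3$ otherwise.

**The sizes.** Let $c$ be a small constant. For $\widehat\theta_2$, take $J=1$ and $k=k_1=\lceil c\min(b/p,q)\rceil$. For $\widehat\theta_3$, put
$$k_*=\min\{b',\,b(1+N/q),\,q\},\qquad k_1=\lceil c\min(b,k_*)\rceil,\qquad J=\lceil k_*/(2b)\rceil.$$
In this case $J\le m$, since $N/q\le m$, and $k=Jk_1$ lies between $ck_*/2$ and $\max(1,2ck_*)$. Moreover, $b'\ge N\varphi/3\ge(C_1/3)\log N$. In both cases $k\le q$, and the budgets are met when $C_0$ and $C_1$ are large enough.

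**The risk.** Let $\widetilde M=M\Omega$, with column blocks $\widetilde M_i=M\Omega_i$, and put $\mu=1+J\max_i|\widetilde M_i|^2$. For a unit vector $w$, the variable $J|\Omega_i^{\mathrm T}w|^2$ is a scaled beta variable with mean one. For integers $t\ge1$, its $t$th moment is at most $(1+2t/k_1)^t$.

If $J>1$, then $k_1\ge cb\ge\log J$. Taking $t=\max(2,\lceil\log J\rceil)$ therefore gives $E\mu^2\le C$. The same beta law gives $\mathrm{var}(|\Omega^{\mathrm T}w|^2)\le2/k$, and polarization gives $E|\widetilde M\widetilde M^{\mathrm T}-MM^{\mathrm T}|^2\le C/k$.

Condition on $\Omega$. Since $q\ge n$, each quantized upward array is unbiased with noise level $C\mu q/(kn)$. For $\widehat\theta_3$, let $\widehat Z$ be the average of the $Z_j^{(3)}\Omega$. For both estimates, (S5) then applies with
$$s=\frac{C\mu q}{kN},\qquad s'=C\mu\delta_*,\qquad\delta_*=\frac1k+\frac q{k_1N}.$$
The term $1/k$ in $s'$ accounts for the downward quantization.

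Averaging over $\Omega$ gives $\delta\le C\delta_*$ and $\epsilon\le Cpq\delta_*/N$. By (S6) and (S7), the risk is at most $Cpq\delta_*/N$. Finally,
$$N\delta_*\le C\Big\{\frac{N+q}q+\frac{p(N+q)}b\Big\}\ \text{ for }\widehat\theta_2,\qquad N\delta_*\le C\Big\{\frac{N+q}q+\frac{N+q}{b'}+\frac qb\Big\}\ \text{ for }\widehat\theta_3.$$
In either case $N\delta_*\le C\{(N+q)/q+1/\varphi\}$, so the risk is $O(\psi)$. ∎

### S4. The lower bound in Theorem 2

Give $A$ independent $N(0,1/q)$ entries. The constraint in (4.1) then holds with probability tending to one. Fix $h$, and let $|\theta|\le hN^{-1/2}$. All limits below are uniform in such $\theta$.

Let $\Phi_j$ and $\Psi_{jl}$ be the $n\times K$ matrices whose rows are the values of $f(\beta^{\mathrm T}x)^{\mathrm T}$ and $v_lf'(\beta^{\mathrm T}x)^{\mathrm T}$ on machine $j$. Then $Y_j=\Phi_jA+E_j$, and the score for $\theta_l$ is $S_{jl}=\langle\Psi_{jl}A,E_j\rangle$.

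The Gram matrix of $n^{-1/2}(\Phi_j,\Psi_{j1},\dots,\Psi_{jr})$ tends in probability to $\mathrm{diag}(\Gamma_0,\Gamma_1,\dots,\Gamma_1)$. Project $(\Psi_{j1},\dots,\Psi_{jr})$ onto the orthogonal complement of the columns of $\Phi_j$, and let $(O_{j1},\dots,O_{jr})$ be its orthonormal polar factor. If the rank is deficient, take any orthonormal columns in that complement. Bounded fourth moments give $E|n^{-1/2}\Psi_{jl}-O_{jl}\Gamma_1^{1/2}|^2\to0$. Hence, with $\Xi_{jl}=O_{jl}^{\mathrm T}Y_j=O_{jl}^{\mathrm T}E_j$,
$$E(n^{-1/2}S_{jl}-S_{jl}^*)^2\to0,\qquad S_{jl}^*=\langle\Xi_{jl},\Gamma_1^{1/2}A\rangle.\tag{S8}$$

Now condition on the covariates. Revealing $A$ and using (S1), as in (S2), gives
$$\mathrm{tr}\,\mathbf I(\theta)\le\sum_{j,l}E[\{E(S_{jl}\mid A,Y_1,\Pi)\}^2].$$
The terms with $j=1$ have expectation $O(n)=o(N)$.

Fix $j\ge2$, and let $U_j=\Phi_j^{\mathrm T}Y_j$ and $\Lambda_j=(I_K+\Phi_j^{\mathrm T}\Phi_j/q)^{-1}$. The normal posterior gives
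$$A=\bar A_j+q^{-1/2}\Lambda_j^{1/2}\zeta,\qquad\bar A_j=\Lambda_jU_j/q,\tag{S9}$$
where $\zeta$ is a standard normal matrix independent of $Y_j$.

Let $Y_j^\perp$ be the part of $Y_j$ orthogonal to the columns of $\Phi_j$. It is independent of $A$, $U_j$, and the other samples, and it determines the independent standard normal matrices $\Xi_{jl}$. By (S1), its law given $A$, $U_j$, the other samples, and $\Pi$ depends only on $\mathcal V=(U_j,\Pi_j)$. Counting transcripts as before,
$$\sum_lI(\Xi_{jl};\mathcal V)\le b\log2,\qquad I(\zeta;\mathcal V)\le I(\zeta;\Pi_j\mid Y_j)\le b'\log2.$$

Apply Lemma 1 to $(\Xi_{jl},\zeta)$, with $w=\Gamma_1^{1/2}\bar A_j$ and $B\zeta=q^{-1/2}\Gamma_1^{1/2}\Lambda_j^{1/2}\zeta$. The squared singular values of $B$ are the eigenvalues of $\Gamma_1^{1/2}\Lambda_j\Gamma_1^{1/2}/q$, each repeated $q$ times. Define $D_j$ like $D$, with $\Lambda_j$ in place of $\Lambda$. Convexity within each group of $q$ equal values gives
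$$E\,\mathrm{var}(S_{jl}^*\mid A,U_j,Y_1,\Pi)\ge D_j\Big\{\frac{I(\Xi_{jl};\mathcal V)+I(\zeta;\mathcal V)}{q\log2}\Big\}.$$
The function $D_j$ is convex and decreasing, and $E(S_{jl}^{*2})=\mathrm{tr}\,\Gamma_1$. Therefore
$$\sum_lE[\{E(S_{jl}^*\mid A,Y_1,\Pi)\}^2]\le r\Big\{\mathrm{tr}\,\Gamma_1-D_j\Big(\frac b{rq}+\frac{b'}q\Big)\Big\}.$$

Since $\Lambda_j\le I_K$ and $\Lambda_j\to\Lambda$ in probability, (S8) gives $E\,\mathrm{tr}\,\mathbf I(\theta)\le Nr\{\mathcal I+o(1)\}$. Apply (F1) with $t=h(rN)^{-1/2}$. After projection onto the cube, inadmissible values of $A$ contribute $o(1/N)$ to the Bayes risk. Thus
$$\liminf_N N\mathcal R_N(h)\ge r/(\mathcal I+\pi^2r/h^2),$$
and we let $h\to\infty$. ∎

### S5. The upper bound in Theorem 2

We first give the form of Wyner–Ziv coding that we need. Its limits hold in probability as $q\to\infty$.

**Lemma 3.** *Let $0<\sigma\le\lambda$ and $|\alpha|^2\to\lambda$. Suppose that the center holds $\widetilde\alpha$ with $|\widetilde\alpha-\alpha|\to0$, and that a machine holds $\bar\alpha$ with $|\bar\alpha|^2\to\lambda-\sigma$ and $\langle\bar\alpha,\alpha\rangle\to\lambda-\sigma$. If $\sigma4^{-\rho}<\delta<\sigma$, then $\lfloor q\rho\rfloor$ downward bits allow the machine to compute $\widehat\alpha$ such that $|\widehat\alpha|^2$ and $\langle\widehat\alpha,\alpha\rangle$ both tend to $\lambda-\delta$.*

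*Proof.* Put $\mu=1-\sigma/\lambda$, and choose $s\in(0,1)$ with $(1-s)/(1-s\mu)=\delta/\sigma$. Then $(1-s)4^\rho>1-s\mu$. From the seed, draw $\lceil(1-s)^{-q/2}\rceil$ fresh uniform unit vectors, and divide them as evenly as possible into $2^{\lfloor q\rho\rfloor}$ bins.

The center finds the codeword $w$ best aligned with $\widetilde\alpha$ and sends the index of its bin. By (F5), and since the part of $w$ orthogonal to $\widetilde\alpha$ is isotropic,
$$\langle w,\alpha\rangle\to(s\lambda)^{1/2},\qquad\langle w,\bar\alpha\rangle\to(s/\lambda)^{1/2}(\lambda-\sigma).$$
The bin contains at most $4\{(1-s)4^\rho\}^{-q/2}$ other codewords. If $\mu=0$, it eventually contains none.

If $\mu>0$, the machine selects the codeword in the bin best aligned with $\bar\alpha$. Choose $t\in(0,(s\mu)^{1/2})$ with $1-t^2<(1-s)4^\rho$. The cosine between $w$ and $\bar\alpha$ tends to $(s\mu)^{1/2}>t$. Given $w$ and its index, each other codeword is uniform conditioned on being less aligned with $\widetilde\alpha$. This event has probability at least $1/2$ when $\langle w,\widetilde\alpha\rangle>0$. By (F5) and a union bound, the probability that another codeword in the bin reaches cosine $t$ tends to zero.

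The machine therefore recovers $w$ with probability tending to one. It sets
$$\widehat\alpha=\bar\alpha+\frac{\sigma(s/\lambda)^{1/2}}{1-s\mu}\{w-(s/\lambda)^{1/2}\bar\alpha\}.$$
In the limit, the vector in braces is orthogonal to $\bar\alpha$, has squared norm $1-s\mu$, and has inner product $\sigma(s/\lambda)^{1/2}$ with $\alpha$. Both required limits thus equal $\lambda-\sigma+s\sigma^2/\{\lambda(1-s\mu)\}=\lambda-\delta$. ∎

We may assume that $\mathcal I>0$. We first work under $\theta=0$, with an arbitrary admissible sequence $A$. The machines compute $\Phi_j$, $\Xi_{jl}$, and $\bar A_j$ at $\theta=0$. Relation (S8) also holds for this fixed $A$.

**The pilot.** If $R+R'=0$, set $\widetilde A=0$ and $m_0=1$. Otherwise, note that $(n\Gamma_0)^{-1}\Phi_j^{\mathrm T}Y_j$ is unbiased for $A$, with second moment $O(1+q/n)$. Divide its columns into $J\asymp q/\min(b,q)$ blocks that each fit the upward budget after quantization. Assign the first $m_0$ machines evenly to the blocks. The averages form $\widetilde A$, with
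$$E|\widetilde A-A|^2\le C(1+q/n)J/m_0,$$
apart from the negligible aborts of Section S3.

By (B2) and (B3), $(1+q/n)J=o(m)$. We can therefore choose $m_0=o(m)$ so that this bound tends to zero. Replace $\widetilde A$ by zero if $\|\widetilde A\|>2$.

**The downward messages.** Choose an orthogonal $P$ with $P\Gamma_1^{1/2}\Lambda\Gamma_1^{1/2}P^{\mathrm T}=\mathrm{diag}(\sigma_k)$, and put $\lambda_k=(P\Gamma_1P^{\mathrm T})_{kk}$. Let $\alpha_k$, $\widetilde\alpha_k$, and $\bar\alpha_{jk}$ be the rows of $P\Gamma_1^{1/2}A$, $P\Gamma_1^{1/2}\widetilde A$, and $P\Gamma_1^{1/2}\bar A_j$. Let $\xi_{jlk}$ be the rows of $P\Xi_{jl}$, so that $S_{jl}^*=\sum_k\langle\xi_{jlk},\alpha_k\rangle$.

From $\bar A_j=(I-\Lambda_j)A+\Lambda_j\Phi_j^{\mathrm T}E_j/q$, we obtain, in probability,
$$\bar A_jA^{\mathrm T}\to I-\Lambda,\qquad\bar A_j\bar A_j^{\mathrm T}\to(I-\Lambda)^2+\Lambda(I-\Lambda)=I-\Lambda.$$
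Hence Lemma 3 applies with $(\lambda,\sigma)=(\lambda_k,\sigma_k)$.

Take an allocation $(t_k)$ attaining $D(R+R')$. Split each $t_k$ in the proportion $R:R'$, and multiply both parts by $1-\epsilon$ to obtain $\rho_k$ and $\rho_k'$. If $\rho_k'>0$, each machine $j>m_0$ obtains $\widehat\alpha_{jk}$ from Lemma 3, with rate $\rho_k'$ and $\delta_k=\sigma_k4^{-(1-\epsilon)\rho_k'}$. Otherwise, set $\widehat\alpha_{jk}=\bar\alpha_{jk}$ and $\delta_k=\sigma_k$. Project $\widehat\alpha_{jk}$ onto the ball of radius $2\lambda_k^{1/2}$, which does not affect the limits.

**The upward messages.** For each $\xi=\xi_{jlk}$, draw a fresh codebook of $2^{\lfloor q\rho_k\rfloor}$ uniform unit vectors. Send the index of the best aligned codeword $w$, and put $\widehat\xi=(\kappa_kq)^{1/2}w$, where $\kappa_k=1-4^{-\rho_k}$. By rotation invariance and (F5),
$$E\widehat\xi=0,\qquad E\widehat\xi\widehat\xi^{\mathrm T}=\kappa_kI_q,\qquad E\widehat\xi\xi^{\mathrm T}=\{\kappa_k+o(1)\}I_q.$$
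The first sum in (4.2) is truncated to $[-N,N]$ and rounded to precision $1/N$. This costs $O(\log N)$ bits and is asymptotically negligible. By (B2) and (B3), both budgets are met for large $N$.

**The limit law.** The pairs $(\xi_{jlk},\widehat\xi_{jlk})$ are independent of each other and of all the $\widehat\alpha_{jk}$ and $\widetilde\alpha_k$. Given the pilot, the vectors $(T_{jl},S_{jl}^*)_{l\le r}$, $j>m_0$, are thus independent, identically distributed, and centered, with bounded fourth moments. Coordinates with different $l$ are uncorrelated. The conditional variance of $T_{jl}$ and its conditional covariance with $S_{jl}^*$ both tend in probability to
$$\mathcal I_\epsilon=\sum_k\{(1-\kappa_k)(\lambda_k-\delta_k)+\kappa_k\lambda_k\}=\mathrm{tr}\,\Gamma_1-\sum_k4^{-\rho_k}\delta_k.$$
Since $m\to\infty$, Lyapunov's theorem gives joint asymptotic normality of $T=m^{-1/2}\sum_{j>m_0}T_j$ and $S^*=m^{-1/2}\sum_{j>m_0}S_j^*$.

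Let $\theta=t_NN^{-1/2}$, with $|t_N|\le h$. Expanding the normal likelihood, using (B1) and (S8), shows that the log likelihood ratio against $\theta=0$ is
$$t_N^{\mathrm T}S^*-|t_N|^2\,\mathrm{tr}\,\Gamma_1/2+o_p(1).$$
By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), $T/\mathcal I_\epsilon-t_N$ converges in law to $N(0,I_r/\mathcal I_\epsilon)$ under these alternatives.

Let $\widehat\theta$ be the projection of $N^{-1/2}T/\mathcal I_\epsilon$ onto $\{|\theta|\le hN^{-1/2}\}$. Then $N|\widehat\theta-\theta|^2\le\min(4h^2,|T/\mathcal I_\epsilon-t_N|^2)$. As the sequences $A$ and $t_N$ were arbitrary, $\limsup_NN\mathcal R_N(h)\le r/\mathcal I_\epsilon$. Finally, $\mathcal I_\epsilon\to\mathcal I$ as $\epsilon\to0$. ∎

### S6. Proof of Theorem 3

The event $u-|v|\ge1$ has some probability $c_1>0$. On this event, $y$ is uniform on $\{\chi_S=1\}$. Any other nonempty set $S'$ satisfies $\chi_{S'}(y)=1$ on all such observations with probability $(1-c_1/2)^N$. Gaussian elimination modulo two therefore finds $S$, except with probability $2^q(1-c_1/2)^N$, which is $O(1/N)$ for $N\ge Cq$.

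Stein's identity gives $E\{x\chi_S(y)\}=(1,\theta)^{\mathrm T}Eg_0'(u+\theta v)$, and the last factor is bounded away from zero. The ratio of the two sample means, truncated to $[-1,1]$, thus has risk $O(1/N)$.

For the lower bound, fix $\theta$. Let $E_0$ refer to the law under which $y$ is uniform and independent of $x$. Let $\ell_S$ be the likelihood ratio of one machine's sample against this law. The functions $\ell_S-1$ are orthogonal, and $E_0\ell_S^2\le2^n$. By Bessel's inequality, any statistic $F$ with at most $2^b$ values satisfies
$$\sum_SE_0[\{E_0(\ell_S-1\mid F)\}^2]=\sum_\pi\sum_S\frac{[E_0\{(\ell_S-1)1(F=\pi)\}]^2}{\mathrm{pr}_0(F=\pi)}\le2^{n+b}.\tag{S10}$$

By (S1), the likelihood ratio of $(\mathcal D_1,\Pi)$ is $\ell_S(\mathcal D_1)\prod_{j\ge2}\bar\ell_{S,j}$. Here $\bar\ell_{S,j}$ is the conditional expectation of $\ell_S(\mathcal D_j)$ given $\Pi$ and the other samples. The product over $j\ge2$ has mean one given $\mathcal D_1$. Also, $(1-\prod_ja_j)_+\le\sum_j|1-a_j|$ for nonnegative $a_j$. The Cauchy–Schwarz inequality now gives
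$$E_0\Big\{\ell_S(\mathcal D_1)\Big|\prod_{j\ge2}\bar\ell_{S,j}-1\Big|\Big\}\le2\sum_{j\ge2}\{2^nE_0(\bar\ell_{S,j}-1)^2\}^{1/2}.$$

Average over the $2^q-1$ sets $S$, applying (S10) with the other samples fixed. The average is at most $2(m-1)\{2^{2n+b}/(2^q-1)\}^{1/2}$. By orthogonality, the average of $\ell_S(\mathcal D_1)$ is within $\{2^n/(2^q-1)\}^{1/2}$ of one in $L^1$.

The law of $(\mathcal D_1,\Pi)$, averaged over $S$, is therefore within total variation distance $m2^{(2n+b+1-q)/2}\le1/4$ of its null law. The averaged laws for $\theta=1$ and $\theta=-1$ are then within $1/2$ of each other. Under at least one of them, $|\widehat\theta-\theta|\ge1$ with probability at least $1/4$. ∎

## References

Acharya, J., C. L. Canonne, Z. Sun, and H. Tyagi (2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. *Advances in Neural Information Processing Systems 36*.

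Alistarh, D., D. Grubic, J. Li, R. Tomioka, and M. Vojnovic (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. *Advances in Neural Information Processing Systems 30*.

Barnes, L. P., Y. Han, and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research 21*(236), 1–30.

Barnes, L. P. and A. Özgür (2021). Fisher information and mutual information constraints. arXiv:2102.05802.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica 62*, 657–681.

Braverman, M., A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *ACM Symposium on Theory of Computing*, 1011–1020.

Cai, T. T. and A. Zhang (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *The Annals of Statistics 46*, 60–89.

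Chen, C., W. Xu, and L. Zhu (2022). Distributed estimation in heterogeneous reduced rank regression: With application to order determination in sufficient dimension reduction. *Journal of Multivariate Analysis 190*, 104991.

Cook, R. D. and B. Li (2002). Dimension reduction for conditional mean in regression. *The Annals of Statistics 30*, 455–474.

Dagan, Y. and O. Shamir (2018). Detecting correlations with little memory and communication. *Conference on Learning Theory*.

Dembo, A., T. M. Cover, and J. A. Thomas (1991). Information theoretic inequalities. *IEEE Transactions on Information Theory 37*, 1501–1518.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics 97*, 1061–1083.

Hadar, U., J. Liu, Y. Polyanskiy, and O. Shayevitz (2019). Communication complexity of estimating correlations. *ACM Symposium on Theory of Computing*. arXiv:1901.09100.

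Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *Journal of the American Statistical Association 87*, 1025–1039.

Liu, J., P. Cuff, and S. Verdú (2017). Secret key generation with limited interaction. *IEEE Transactions on Information Theory 63*, 7358–7381.

Ma, Y. and L. Zhu (2014). On estimation efficiency of the central mean subspace. *Journal of the Royal Statistical Society, Series B 76*, 885–901.

Rahmani, M. R., M. H. Yassaee, and M. R. Aref (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

Shannon, C. E. (1959). Probability of error for optimal codes in a Gaussian channel. *Bell System Technical Journal 38*, 611–656.

Steinhardt, J., G. Valiant, and S. Wager (2016). Memory, communication, and statistical queries. *Conference on Learning Theory*.

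Szabó, B., L. Vuursteen, and H. van Zanten (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *The Annals of Statistics 51*, 909–934.

Tian, Y. (2026). Sufficient dimension reduction via generalized Stein's lemma. arXiv:2608.15121.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wyner, A. D. and J. Ziv (1976). The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory 22*, 1–10.

Zhu, L. and W. Zhong (2015). Estimation and inference on central mean subspace for multivariate response data. *Computational Statistics & Data Analysis 92*, 68–83.

Zhu, Z., W. Xu, and L. Zhu. Distributed mean dimension reduction through semiparametric approaches. *Statistica Sinica*, doi:10.5705/ss.202022.0157.
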